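\documentclass[twoside]{article}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,url,hyperref,cite}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lmm}{Lemma}

\begin{document}

\centerline{\bf APPROXIMATING THE QUANTUM GUESSWORK}
\vspace*{0.035truein}
\centerline{\bf A POLYNOMIAL GAP UNDER GAP-ETH}
\vspace*{0.3truein}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The quantum guesswork is the smallest average number of one-at-a-time
guesses that identify the label of a state drawn from a known
ensemble. The general methods for computing it take factorial time,
which raises the question of whether it can at least be estimated
efficiently. Assuming the gap exponential time hypothesis (Gap-ETH),
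we show that in unbounded dimension it cannot: for some constant
$c>0$, no algorithm polynomial in the number $N$ of states and in
their dimension $d$ approximates the guesswork within a factor $N^c$.
This holds already for equiprobable pure stabilizer states,
repetitions allowed, that form a union of orthonormal bases. For mixed
states, such an algorithm cannot even tell whether $N^{1-c}$ guesses
suffice or the quantum state is almost useless. Under the same
hypothesis, neither the accessible information of an ensemble nor the
classical capacity of a measurement can be efficiently approximated
within any constant factor. On the positive side, for equiprobable
pure states with maximally mixed average, the pretty good measurement
attains the guesswork within a factor $\sqrt d\,(1+\ln N)$.
\end{abstract}

\section{Introduction}

A referee draws one of $N$ labels at random and hands over one copy of
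a quantum state that depends on the label. The receiver measures the
state and then names labels, one after another, until the right one
comes up. The smallest achievable average number of attempts is the
\textit{quantum guesswork}~\cite{CCWF15,HKDW20,DBK22}. Like its
classical counterpart~\cite{Mas94,Ari96}, it measures the cost of a
brute-force attack. To use it as a security criterion one needs to
know at least its order of magnitude.

The guesswork is the value of a semidefinite program of factorial
size~\cite{CCWF15,HKDW20}. For equiprobable qubit states, Dall'Arno,
Buscemi, and Koshiba~\cite{DBK21} expressed it as a quadratic
assignment problem and used symmetries to shorten the search. Solvable
special cases and a branch and bound algorithm
followed~\cite{Dal23,AND23}, and the question of efficient computation
was raised again in Ref.~\cite{MBR24}. These works give no lower bound
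on the complexity, since they reduce the guesswork to an NP-hard
problem and not conversely. We know of no previous hardness of
approximation result for the guesswork.

More is known about related quantities. The Holevo
capacity~\cite{BS07} and the entanglement of formation~\cite{Hua14}
are NP-hard to compute to inverse polynomial precision. Under the
exponential time hypothesis, the minimum output entropy of a channel
cannot be efficiently computed to a constant additive
error~\cite{HM13}. Closest to our problem, Bhattiprolu~\cite{Bha26}
showed that the largest $\ell_2/\ell_1$ ratio in a subspace of
$\mathbb{R}^N$ is hard to approximate within
$2^{\log^{1-\epsilon}N}$, unless NP has randomized quasipolynomial
time algorithms. That problem asks for one concentrated vector, that
is, for one informative measurement outcome. A small guesswork
requires a whole resolution of the identity made of such outcomes.

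Our main result is that, under Gap-ETH, the guesswork cannot be
approximated in polynomial time within a fixed power of $N$. The hard
ensembles are of the BB84 type: they are uniform over a list of
stabilizer bases, with repetitions allowed. Hence covariance under the
entire Pauli group does not help. The same ensembles show that an
accessible information of $c\log N$ bits cannot be distinguished from
one of $\epsilon\log N$ bits, for a fixed $c$ and any $\epsilon>0$. In
other words, one cannot efficiently recognize whether information is
locked~\cite{DHLST04}. The dimension of these ensembles grows with
$N$, so the result says nothing about qubits. The constant $c$ is very
small.

The proof embeds an assignment problem into the guesswork. There are
superexponentially many ways to group $b$ qubits into Bell pairs, so a
pairing can hold a witness much longer than $b$ bits. We construct
ensembles for which every good measurement reveals such a pairing.

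Several ingredients come from earlier work. Maximally entangled states
are known to saturate uncertainty relations for many bases at
once~\cite{BW07}, and self-dual codes describe the invariants of the
Clifford group~\cite{NRS01}. We extract a code from a state by means
of the polynomial Freiman--Ruzsa theorem~\cite{GGMT25}, which has been
used in a related way for stabilizer testing~\cite{ABD24}. We pass
from codes to pairings by the spectral method for intersecting
families~\cite{Fri08}, with a gadget that uses min-wise
hashing~\cite{Bro97} and plays the role of a locally dense
code~\cite{DMS03}. The final amplification combines the martingale
argument of Ref.~\cite{DFRSS07} with hashing and mutually unbiased
bases, in the spirit of Ref.~\cite{FHS13}.

\section{Formalization}
\label{sect:formalization}

Logarithms and Shannon entropies $H$ are in base two. An
\textit{ensemble} is a list $\mathcal{E}=(\rho_x)_{x=1}^N$ of density
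matrices on $\mathbb{C}^d$, with uniformly distributed label $x$.
Different labels may carry the same state. Algorithms receive the
matrices explicitly, with entries in $\mathbb{Q}[i]$.

For a probability distribution $p$ with decreasing rearrangement
$p^\downarrow$, let $G(p):=\sum_k k\,p^\downarrow_k$. The
\textit{minimum guesswork} and the \textit{accessible information} are
\begin{align*}
G_{\min}(\mathcal{E}) := \min \E_y\, G\big(p(\cdot|y)\big),
\qquad
\Iacc(\mathcal{E}) := \log N-\min \E_y\, H\big(p(\cdot|y)\big),
\end{align*}
where the minima are over measurements and $p(\cdot|y)$ is the
posterior distribution of the label given outcome $y$. Sequential
strategies give no advantage~\cite{HKDW20}. Guessing without measuring
takes $(N+1)/2$ attempts on average.

We call $\mathcal{E}$ \textit{balanced} if its average state is
maximally mixed. In this case, the posterior after an effect
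proportional to $|\psi\rangle\langle\psi|$, with $\psi$ a unit vector,
is
\begin{align*}
p_\psi(x):=\frac dN\,\langle\psi|\rho_x|\psi\rangle .
\end{align*}
Refining a measurement into rank-one effects can only help, so
\begin{align}
\label{eq:posterior}
G_{\min}(\mathcal{E})\ge\min_\psi G(p_\psi),
\qquad
\Iacc(\mathcal{E})\le\log N-\min_\psi H(p_\psi).
\end{align}

We identify the Pauli operators on $m$ qubits, up to phases, with the
symplectic space $\F^{2m}$. A subspace $L$ is \textit{isotropic} if
its elements commute, and \textit{Lagrangian} if moreover $\dim L=m$.
Measuring a basis of an isotropic subspace $L$ on a state $\rho$
yields $\dim L$ bits. We denote their entropy with $H(L)_\rho$ and
define the \textit{deficiency}
\begin{align*}
D(L)_\rho:=\dim L-H(L)_\rho .
\end{align*}
On a joint eigenvector of a Lagrangian $M$, that is, on a stabilizer
state, the outcome is uniform over $2^{\dim L-\dim(L\cap M)}$ values.
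For any state and any isotropic $L$ and $L'$ one has
\begin{align}
\label{eq:uncertainty}
H(L)_\rho+H(L')_\rho\ge\rank(L,L'),
\end{align}
where $\rank(L,L')$ is the rank of the symplectic form on $L\times
L'$. Indeed, if this rank is $k$, then after a Clifford unitary $L$
and $L'$ contain respectively the $Z$ and the $X$ operators of $k$
qubits, and the Maassen--Uffink relation~\cite{MU88} applies.

We use Gap-ETH~\cite{Din16,MR17} in the following form, in which the
number of occurrences has been bounded by the standard linear-size
reduction~\cite{PY91}. A \textit{$\Delta$-formula} is a 3-CNF formula
in which each variable occurs between one and $\Delta$ times, and at
most once per clause. A formula with $n$ variables is
\textit{$\gamma$-far} if every assignment violates at least $\gamma n$
clauses.

\medskip\noindent\textbf{Gap-ETH.} \textit{There exist
$\gamma,\delta_0>0$ and $\Delta\ge3$ such that no algorithm running in
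time $O(2^{\delta_0 n})$ distinguishes satisfiable $\Delta$-formulas
with $n$ variables from $\gamma$-far ones.}

\medskip
Our reduction is deterministic. Hence our lower bounds extend to
randomized or quantum algorithms if the hypothesis is assumed for
them.

\section{Main result}
\label{sect:main}

\begin{thm}
\label{thm:main}
Assume Gap-ETH. There exists $c>0$ such that, for every $\epsilon>0$,
no polynomial-time algorithm distinguishes between the two cases
\begin{enumerate}
\item[(i)] $G_{\min}(\mathcal{E})\le N^{1-c}$ and
  $\Iacc(\mathcal{E})\ge c\log N$,
\item[(ii)] $G_{\min}(\mathcal{E})\ge N/5$ and
  $\Iacc(\mathcal{E})\le\epsilon\log N$,
\end{enumerate}
for ensembles $\mathcal{E}$ of unbounded dimension that are lists of
orthonormal bases of stabilizer states. For balanced ensembles of
mixed states, the same holds with $N/5$ replaced by $(1/2-\epsilon)N$.
\end{thm}

The theorem rests on the following lemma, whose proof we postpone to
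Sections~\ref{sect:rigidity} and~\ref{sect:reduction}. A \textit{test
family} on $3b$ qubits is a list $(L_\tau,a_\tau)_{\tau\in\mathcal{T}}$
of isotropic subspaces and of integer thresholds $0\le a_\tau\le2b$.
The index $\tau$ is always drawn uniformly. The point of the lemma is
that the number of qubits can be made an arbitrarily small fraction of
$n$ while the gap per qubit stays fixed.

\begin{lmm}[Reduction]
\label{lmm:reduction}
For any $\gamma>0$ and $\Delta\ge3$ there exist $c_0\in(0,1)$ and
$C_1$ with the following property. Let $B$ be any sufficiently large
power of two, and let $n$ be sufficiently large in terms of $B$. Given
a $\Delta$-formula with $n$ variables, one can compute an integer $b$
with $n/B\le b\le5\Delta n/B$ and a list of test families on $3b$
qubits, in total time $2^{C_1b}$, such that:
\begin{enumerate}
\item if the formula is satisfiable, then for some family in the list
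  there is a Lagrangian $M$ with
  $\Pr_\tau[\dim(L_\tau\cap M)<a_\tau]\le2^{-c_0b}$;
\item if the formula is $\gamma$-far, then
  $\E_\tau[a_\tau-D(L_\tau)_\rho]\ge c_0b$ for every family in the
  list and every state $\rho$.
\end{enumerate}
\end{lmm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma$ and $\Delta$ from Gap-ETH. We turn each test family into
an ensemble. Let $R$ be a constant, to be chosen in terms of
$\epsilon$ and $c_0$ only, and let $g:=\lfloor c_0Rb/4\rfloor$. The
system consists of $R$ blocks of $3b$ qubits and of $g$ ancillary
qubits. Thus it has $m:=3Rb+g$ qubits and dimension $d=2^m$.

Given tests $\tau_1,\dots,\tau_R$, let $o$ be the string obtained by
measuring $L_{\tau_k}$ on the $k$-th block, for each $k$, and $Z$ on
each ancilla. The length of $o$ is at least
\begin{align*}
\ell:=\max\Big\{0,\;g+\sum_{k=1}^R(\dim L_{\tau_k}-a_{\tau_k})\Big\}.
\end{align*}
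Write $o=(o',o'')$ with $o'\in\F^\ell$ and put $y:=o'+To''$, where $T$
is a Toeplitz matrix whose diagonals are read from a seed in $\F^m$.
The map $o\mapsto y$ is linear and surjective, and two distinct
strings collide for at most a fraction $2^{-\ell}$ of the seeds. Let
$\sigma$ collect the $R$ tests and the seed. The bits of $y$ are the
outcomes of independent commuting Pauli operators. Hence there is a
Clifford unitary $V_\sigma$ such that the projector for $y$ is
$V_\sigma(|y\rangle\langle y|\otimes I)V_\sigma^\dagger$.

The remaining $m-\ell$ qubits admit $2^{m-\ell}+1$ mutually unbiased
stabilizer bases~\cite{BBRV02}, and on any state the collision
probabilities of these bases sum to at most two~\cite{KR05}. Let the
first $m-\ell$ bits of a second seed $\nu\in\F^m$ select one among
$2^{m-\ell}$ of these bases, with vectors $|\nu,u\rangle$. The pure
ensemble assigns to the label $(\sigma,\nu,y,u)$ the state
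$V_\sigma(|y\rangle\otimes|\nu,u\rangle)$. The mixed ensemble has the
same labels, with $|\nu,u\rangle$ replaced by the maximally mixed
state. Both are balanced, and
\begin{align*}
N=|\mathcal{T}|^R\,2^{3m}\le2^{(C_1+12)Rb}.
\end{align*}
Under $p_\psi$, the pair $(\sigma,\nu)$ is uniform and $y$ is
distributed as the hash of the string $o$ measured on $\psi$.

Let us consider the satisfiable case, with the family and the
Lagrangian $M$ given by Lemma~\ref{lmm:reduction}. Measure $M$ on each
block and $Z$ on each ancilla, and let $\psi$ be any vector of this
basis. Call block $k$ bad if $\dim(L_{\tau_k}\cap M)<a_{\tau_k}$. More
than $c_0R/32$ blocks are bad with probability at most
$2^{R-c_0^2Rb/32}$. Otherwise, for large $b$, the logarithm of the
number of values that $o$ can take is at most
\begin{align*}
\sum_k(\dim L_{\tau_k}-a_{\tau_k})+2b\,\frac{c_0R}{32}\le\ell-\frac g2 .
\end{align*}
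Put $c_1:=c_0^2/64$. For large $b$, it follows that $p_\psi$ has mass
at most $2^{-c_1Rb}$ outside a set of at most $2^{-c_1Rb}N$ labels.
Therefore $G(p_\psi)\le2^{1-c_1Rb}N$ and $H(p_\psi)\le\log N-c_1Rb+2$.
Case (i) follows with $c:=c_1/(2C_1+24)$, which depends on neither $R$
nor $B$.

Let us consider the $\gamma$-far case, and fix any $\psi$. Measure the
blocks in order. Let $s_k$ be minus the logarithm of the probability
of the $k$-th outcome, conditioned on $\tau_k$ and on the earlier
tests and outcomes. Given this past, the $k$-th block is in a fixed
state and $\tau_k$ is uniform. By Lemma~\ref{lmm:reduction}, the
variable
\begin{align*}
X_k:=s_k-\dim L_{\tau_k}+a_{\tau_k}
\end{align*}
has conditional mean at least $c_0b$. There are at most $2^{3b}$
outcomes, so $s_k$ exceeds $3b+t$ with conditional probability at most
$2^{-t}$. Hence the conditional second moment of $X_k$ is at most
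$(9b)^2$. By Chebyshev's inequality for martingales,
$\sum_kX_k\ge2g$ except with probability $\theta:=324/(c_0^2R)$.

On this event, if $\ell>0$, the string $o$ has probability at most
$2^{-\ell-g}$ given the tests. Let $q_\sigma(y)$ be the probability,
given $\sigma$, that the event holds and that the hash equals $y$.
Averaging over the Toeplitz seed gives
\begin{align*}
\E_T\sum_yq_\sigma(y)^2\le2^{-\ell}(1+2^{-g}),
\end{align*}
which also holds trivially if $\ell=0$. Define
\begin{align*}
p'(\sigma,\nu,y,u):=\frac dN\,q_\sigma(y)\,p_\psi(u|\sigma,\nu,y).
\end{align*}
Then $p'\le p_\psi$, and $p'$ has total mass $P\ge1-\theta$. The
collision probability of $u$, averaged over $\nu$, is at most
$\zeta2^{\ell-m}$, where $\zeta=2$ for the pure ensemble and $\zeta=1$
for the mixed one. Thus $\sum_xp'(x)^2\le\zeta'/N$ with
$\zeta':=\zeta(1+2^{-g})$. For any ordering $x_1,\dots,x_N$ of the
labels, the Cauchy--Schwarz inequality gives
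\begin{align*}
\sum_kk\,p'(x_k)
&=\frac{N+1}2P+\sum_k\Big(k-\frac{N+1}2\Big)\Big(p'(x_k)-\frac PN\Big)\\
&\ge N\bigg(\frac P2-\sqrt{\frac{\zeta'-P^2}{12}}\bigg).
\end{align*}
As $R$ and $b$ grow, the last bracket tends to $1/2-1/\sqrt{12}>1/5$
if $\zeta=2$, and to $1/2$ if $\zeta=1$. Moreover, by concavity,
\begin{align*}
H(p_\psi)\ge P\,H(p'/P)\ge P\log(P^2N/\zeta'),
\end{align*}
which is at least $(1-\epsilon)\log N$ for large $R$ and $b$. Case
(ii) follows from Eq.~\eqref{eq:posterior}.

Finally, each ensemble can be written down in time polynomial in $N$.
Running a polynomial-time distinguisher on all of them would separate
satisfiable from $\gamma$-far formulas in time $2^{O(Rb)}=2^{O(n/B)}$,
with an implied constant independent of $B$. For large $B$ this
contradicts Gap-ETH.
\end{proof}

\begin{cor}
\label{cor:main}
Assume Gap-ETH. There exists $c'>0$ such that, in unbounded dimension,
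no polynomial-time algorithm approximates
\begin{enumerate}
\item the guesswork of $N$ equiprobable pure states within a factor
  $N^{c'}$;
\item the accessible information of an ensemble, or the classical
  capacity of a measurement, within any constant factor;
\item the entanglement of formation, or the entanglement cost, of a
  state on $\mathbb{C}^N\otimes\mathbb{C}^N$ within an additive error
  $c'\log N$.
\end{enumerate}
\end{cor}

\begin{proof}
The statements on $G_{\min}$ and $\Iacc$ are immediate. The effects
$d\rho_x/N$ form a measurement. Its classical capacity is the largest
mutual information between an input ensemble and the outcome of a
single use~\cite{Sho02,DDS11}. This is at most
$\log N-\min_\psi H(p_\psi)$, which we bounded by $\epsilon\log N$ in
the $\gamma$-far case. In the satisfiable case, a uniform input from
the basis measured above attains $c\log N$.

For the last statement, write $\rho_x=|\phi_x\rangle\langle\phi_x|$
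and trace out the third system of
$N^{-1/2}\sum_x|x\rangle|x\rangle|\phi_x\rangle$. The pure-state
decompositions of the resulting state correspond to the rank-one
measurements of the third system, and outcome $\psi$ leaves
entanglement $H(p_\psi)$. Hence the entanglement of formation is
$\log N-\Iacc(\mathcal{E})$. For states supported on the span of the
vectors $|x\rangle|x\rangle$, it equals the entanglement
cost~\cite{VDC02,WY16}.
\end{proof}

In the opposite direction, the pretty good measurement~\cite{HW94}
gives a polynomial approximation for a class that contains our pure
hard instances. Its guesswork is computed exactly, in polynomial time,
by sorting the numbers $\Tr[\rho_x\rho_{x'}]$.

\begin{lmm}[Pretty good measurement]
\label{lmm:pgm}
For any balanced ensemble of $N$ pure states $\phi_x\in\mathbb{C}^d$,
the measurement with effects $(d/N)|\phi_x\rangle\langle\phi_x|$ has
guesswork at most $\sqrt d\,(1+\ln N)\,G_{\min}$.
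\end{lmm}

\begin{proof}
By Arikan's inequalities~\cite{Ari96}, the guesswork of a measurement
with joint distribution $p(x,y)$ lies between $A/(1+\ln N)$ and $A$,
where $A:=\sum_y(\sum_x\sqrt{p(x,y)})^2$. Let
$r_x:=\sum_{x'}|\langle\phi_x|\phi_{x'}\rangle|$. By the
Cauchy--Schwarz inequality, $r_x\le N/\sqrt d$. For any rank-one
measurement with effects $|v_y\rangle\langle v_y|$, the triangle
inequality gives
\begin{align*}
A=\frac1N\sum_{x,x'}\sum_y
|\langle\phi_x|v_y\rangle\langle v_y|\phi_{x'}\rangle|
\ge\frac1N\sum_xr_x .
\end{align*}
The pretty good measurement has
$A=dN^{-2}\sum_xr_x^2\le\sqrt d\,N^{-1}\sum_xr_x$.
\end{proof}

\section{From quantum states to matchings}
\label{sect:rigidity}

In this section we show that two kinds of tests reduce the
optimization over all quantum states to one over matchings. We pass
first from states to binary codes, and then from codes to matchings. A
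subspace $W\subseteq\F^b$ is \textit{self-orthogonal} if $W\subseteq
W^\perp$ with respect to the dot product. In that case $\dim W\le b/2$.

For random variables $X$ and $Y$ in $\F^b$, let
$\mathsf{d}[X;Y]:=H(X'+Y')-H(X)/2-H(Y)/2$, where $X'$ and $Y'$ are
independent copies. We use two results from Ref.~\cite{GGMT25}. The
entropic Balog--Szemer\'edi--Gowers lemma (Lemma~A.2 therein) states
that, for jointly distributed $X_1,X_2$ with sum $Y$,
\begin{align}
\label{eq:bsg}
\E_y\,\mathsf{d}\big[(X_1|Y=y);(X_2|Y=y)\big]
\le2H(X_1)+2H(X_2)+2H(Y)-3H(X_1,X_2).
\end{align}
The polynomial Freiman--Ruzsa theorem (Theorem~1.8 therein) implies
that for any $X_1,X_2$ there is a variable $X_0$, uniform on a
subspace, with
\begin{align}
\label{eq:pfr}
\mathsf{d}[X_1;X_0]\le11\,\mathsf{d}[X_1;X_2].
\end{align}

Arrange $3b$ qubits in three rows of length $b$. Their Pauli operators
form the space $\F^6\otimes\F^b$, whose symplectic form is the product
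of that of $\F^6$ and of the dot product. Let $z\in\F^6$ denote $Z$ on
the first row. Thus, for a subspace $U\subseteq\F^b$, measuring
$z\otimes U$ reads the parities in $U$ of the first row in the
computational basis. Define
\begin{align*}
\delta(\rho):=\frac{3b}2-\E_\Lambda D(\Lambda\otimes\F^b)_\rho ,
\end{align*}
where $\Lambda$ is a uniformly random Lagrangian of $\F^6$.

\begin{lmm}[States to codes]
\label{lmm:codes}
There is an absolute integer constant $C_0$ with the following
property. For any state $\rho$ of $3b$ qubits one has
$\delta(\rho)\ge0$, and there is a random self-orthogonal subspace
$W\subseteq\F^b$ such that, for every subspace $U\subseteq\F^b$,
\begin{align*}
D(z\otimes U)_\rho\le\E_W\dim(U\cap W)+C_0\,\delta(\rho).
\end{align*}
\end{lmm}

\begin{proof}
Write $\delta:=\delta(\rho)$. All implied constants are absolute.

Let us first bound the entropies of the individual tests. The numbers
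$x_\Lambda:=H(\Lambda\otimes\F^b)_\rho-3b/2$ have average $\delta$.
Join two Lagrangians of $\F^6$ by an edge if they intersect trivially.
By Eq.~\eqref{eq:uncertainty}, $x_\Lambda+x_{\Lambda'}\ge0$ on every
edge. The symplectic group acts transitively on the vertices, so the
graph is regular and these edge sums have average $2\delta$. Hence
$\delta\ge0$ and every edge sum is $O(\delta)$. The Lagrangians
generated by the $X$, by the $Y$, and by the $Z$ operators form a
triangle, so every vertex lies in a triangle. Therefore
$|x_\Lambda|=O(\delta)$ for all $\Lambda$.

For a nonzero $v\in\F^6$, choose Lagrangians with
$\Lambda\cap\Lambda'=\{0,v\}$. The symplectic form has rank two on
$\Lambda\times\Lambda'$. Applying Eq.~\eqref{eq:uncertainty} to the
states left by the measurement of $v\otimes\F^b$, we get
\begin{align*}
2H(v\otimes\F^b)_\rho
\le H(\Lambda\otimes\F^b)_\rho+H(\Lambda'\otimes\F^b)_\rho-2b
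\le b+O(\delta).
\end{align*}

Now measure the first two rows in the $Z$ basis, with outcomes
$Z_1,Z_2\in\F^b$, and put $Y:=Z_1+Z_2$. Measure the third row either
in the $Z$ basis or in the $X$ basis, with outcome $T$. In both cases
we have shown that each of $Z_1$, $Z_2$, $Y$, $T$, and $Z_1+T$ has
entropy at most $b/2+O(\delta)$, while
$H(Z_1,Z_2,T)\ge3b/2-O(\delta)$. Consequently
\begin{align}
\label{eq:entropies}
H(Z_1,Z_2)\ge b-O(\delta),\qquad H(Z_1|Y,T)\ge b/2-O(\delta).
\end{align}
So the right-hand side of Eq.~\eqref{eq:bsg} is $O(\delta)$ for the
pair $Z_1,Z_2$. By Eq.~\eqref{eq:pfr}, for each $y$ there is a
subspace $C_y$ such that the distance $e_y$ between $X:=(Z_1|Y=y)$ and
the uniform distribution on $C_y^\perp$ satisfies $\E_ye_y=O(\delta)$.
The subspaces $C_y$ do not depend on the basis chosen for the third
row.

Let $\pi_UX$ denote the parities of $X$ in $U$, and abbreviate
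$\pi_y:=\pi_{C_y}$. By definition,
$e_y=H(\pi_yX)+(b-\dim C_y-H(X))/2$. Also, $|b-\dim C_y-H(X)|\le2e_y$,
because a sum of independent variables has at least the entropy of
each summand. Hence $H(\pi_yX)\le2e_y$. For any $U$ we thus have
\begin{align*}
b-\dim C_y-2e_y\le H(X)\le H(\pi_UX)+2e_y+b-\dim(U+C_y).
\end{align*}
Averaging over $y$ and using $H(\pi_UZ_1)\ge H(\pi_UZ_1|Y)$, we obtain
\begin{align}
\label{eq:code}
D(z\otimes U)_\rho\le\E_y\dim(U\cap C_y)+O(\delta).
\end{align}

It remains to show that $C_y$ is nearly self-orthogonal on average. By
the chain rule, and since conditioning does not increase entropy,
\begin{align*}
H(Z_1+T|Y)
&\ge H\big(\pi_Y(Z_1+T)\,\big|\,Y\big)+H(Z_1|Y,T,\pi_YZ_1)\\
&\ge H(\pi_YT|Y)+H(Z_1|Y,T)-2H(\pi_YZ_1|Y).
\end{align*}
Together with Eq.~\eqref{eq:entropies}, this gives
$H(\pi_YT|Y)=O(\delta)$ for both choices of $T$. Let
$W_y:=C_y\cap C_y^\perp$, which is self-orthogonal. The dot product
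has rank $\dim C_y-\dim W_y$ on $C_y$. Applying
Eq.~\eqref{eq:uncertainty} to the state of the third row given $Y=y$
yields $\E_y[\dim C_y-\dim W_y]=O(\delta)$. Hence $C_y$ can be
replaced by $W_y$ in Eq.~\eqref{eq:code}.
\end{proof}

The second kind of test rewards codewords of weight two along the
edges of a given graph. Let $[b]:=\{1,\dots,b\}$, let $\mathbf{e}_i$
be the unit vectors of $\F^b$, and let $\F^S$ be the span of the
$\mathbf{e}_i$ with $i\in S$. For a matching $\mu$ on $[b]$, not
necessarily perfect, let $W_\mu$ be the span of the vectors
$\mathbf{e}_i+\mathbf{e}_j$ with $\{i,j\}\in\mu$. A \textit{$t$-random}
subset contains each element independently with probability $t$.

\begin{lmm}[Codes to matchings]
\label{lmm:matchings}
Let $1/\xi\ge2$ be an integer, $\eta:=\xi^3/64$, and $w:=96/\eta^2$.
Let $\mathcal{A}$ be a graph on $[b]$. Let $S\subseteq[b]$ be a random
set with $\Pr[i\in S]=1/2$ for all $i$, such that
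$\kappa_{ij}:=\Pr[j\in S\,|\,i\in S]$ equals $3/4$ on the edges of
$\mathcal{A}$ and is at most $2/3$ for all other pairs $i\ne j$. Let
$T$ be an independent $\eta$-random subset of $[b]$. Then for any
self-orthogonal $W\subseteq\F^b$ there is a matching $\mu$ in
$\mathcal{A}$ such that, for every subspace $U$,
\begin{align*}
\dim(U\cap W)+w\,\E\dim(\F^{S\cap T}\cap W)
\le\dim(U\cap W_\mu)+18b+28\xi b .
\end{align*}
\end{lmm}

\begin{proof}
Let $\mathcal{F}_i$ be the family of sets $J\subseteq[b]\setminus\{i\}$
such that the support of some word of $W$ contains $i$ and is
contained in $J\cup\{i\}$. This family is closed under taking
supersets. It is also intersecting, because any two words of $W$,
equal or not, overlap in an even number of positions. Define
\begin{align*}
q_{ij}:=\Pr\big[J\cup\{j\}\in\mathcal{F}_i\big],\qquad
m_i:=\max_{j\ne i}\kappa_{ij}q_{ij},\qquad
\Sigma:=\sum_i\Big(\frac34-m_i\Big),
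\end{align*}
where $J$ is a $\xi$-random subset of $[b]\setminus\{i\}$. We bound
the two terms of the statement in terms of $\Sigma$.

Let us consider the second term. Fix $i$, and let
$f(J):=\Pr[S\cap J\in\mathcal{F}_i\,|\,i\in S]$. For a $t$-random
$J\subseteq[b]\setminus\{i\}$ with $t\le\xi$, put
\begin{align*}
h_i(t):=\E f(J),\qquad
I_j:=\E\big[f(J\cup\{j\})-f(J\setminus\{j\})\big].
\end{align*}
Then $h_i'(t)=\sum_jI_j$. Adding $j$ makes a difference only if $j\in
S$ and $J\cup\{j\}\in\mathcal{F}_i$, so $0\le I_j\le\kappa_{ij}q_{ij}\le
m_i$.

Couple two $t$-random sets $J$ and $J'$, independently across
coordinates, so that they are disjoint. Each coordinate then has
correlation $-\lambda$, where $\lambda:=t/(1-t)$. Since
$\mathcal{F}_i$ is intersecting, the $t$-biased Fourier expansion of
$f$ gives
\begin{align*}
0=\E[f(J)f(J')]=\sum_K(-\lambda)^{|K|}\hat f(K)^2 .
\end{align*}
Here $\hat f(\emptyset)=h_i$, $\hat f(\{j\})^2=t(1-t)I_j^2$, and
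$\sum_K\hat f(K)^2=\E f^2\le h_i$. Dropping the terms of positive even
degree and using $\lambda\le2t$, we obtain
\begin{align}
\label{eq:ode}
h_i^2\le t^2\sum_jI_j^2+\lambda^3h_i\le m_it^2h_i'+8t^3h_i .
\end{align}

We claim that $h_i(t)\le(m_i+\xi)t$ for $0<t\le\eta$. Suppose that
this fails at $t_0$. The interval $[t_0,4t_0/\xi]$ lies below $\xi$,
and on it $h_i(t)\ge\xi t_0$ by monotonicity. Thus
$8t^3\le512\,t_0^2\,\xi^{-4}h_i\le\xi h_i/4$, and Eq.~\eqref{eq:ode}
gives $m_ih_i'/h_i^2\ge(1-\xi/4)/t^2$. Integrating over the interval
yields $m_i/h_i(t_0)\ge(1-\xi/4)^2/t_0$. Hence
$h_i(t_0)\le(1+\xi)m_it_0\le(m_i+\xi)t_0$, a contradiction.

Adding $i$ to a set $J$ increases $\dim(\F^J\cap W)$ by one if
$J\in\mathcal{F}_i$, and leaves it unchanged otherwise. So, if $T$ is
$t$-random, the derivative of $\E\dim(\F^{S\cap T}\cap W)$ in $t$ is
$\frac12\sum_ih_i(t)$. Integrating up to $\eta$ gives
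\begin{align}
\label{eq:second}
w\,\E\dim(\F^{S\cap T}\cap W)\le24\sum_i(m_i+\xi)=18b-24\Sigma+24\xi b .
\end{align}

Let us consider the first term. Let $j(i)$ attain the maximum in
$m_i$, and let $J$ be a $\xi$-random subset of $[b]$. Call $i$
\textit{paired} if $\{i,j(i)\}$ is an edge of $\mathcal{A}$ and
\begin{align*}
i\notin J,\qquad J\notin\mathcal{F}_i,\qquad J\cup\{j(i)\}\in\mathcal{F}_i .
\end{align*}
If $\{i,j(i)\}$ is not an edge, then $3/4-m_i\ge1/12$. If it is an
edge, then $1-q_{ij(i)}=\frac43(3/4-m_i)$. Moreover
$\Pr[J\setminus\{i\}\in\mathcal{F}_i]\le\xi$, because at most one part
of a random partition into $1/\xi$ parts lies in $\mathcal{F}_i$.
Hence we can fix $J$ so that the number $u$ of unpaired indices is at
most $12\Sigma+2\xi b$. Note that $|J|\le u$.

For paired $i$, the vector $\mathbf{e}_i+\mathbf{e}_{j(i)}$ is
obtained from a word of $W$ by setting the coordinates in $J$ to zero.
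So these vectors span a space of dimension at most $b/2$. The
corresponding edges cover at least $b-u$ vertices, and the dimension
of their span is the number of covered vertices minus the number of
connected components. Thus there are at least $b/2-u$ components.
Choosing one edge in each gives a matching $\mu$ in $\mathcal{A}$ with
$\dim W_\mu\ge b/2-u$. Both $W$ and $W_\mu$ lie in $W+\F^J$, which has
dimension at most $b/2+u$. Therefore
\begin{align*}
\dim(U\cap W)\le\dim(U\cap W_\mu)+2u\le\dim(U\cap W_\mu)+24\Sigma+4\xi b .
\end{align*}
Adding Eq.~\eqref{eq:second} proves the statement.
\end{proof}

\section{A reduction from satisfiability}
\label{sect:reduction}

In this section we prove Lemma~\ref{lmm:reduction}. We build a graph
in which each edge of a matching stores $B$ bits of an assignment, and
tests that check $\Omega(b)$ constraints at a time. We may assume
$\gamma\le1$. Set
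\begin{align*}
\gamma':=\frac{\gamma}{20\Delta^22^\Delta},\qquad
\xi:=\frac1{\lceil100/\gamma'\rceil},
\end{align*}
and take $\eta$ and $w$ as in Lemma~\ref{lmm:matchings}. None of these
constants depends on $B$, and $1/\eta$ and $w$ are integers.

\paragraph{Bits and constraints.}
Introduce one \textit{bit} for each occurrence of a variable in a
clause. The number $n'$ of bits lies between $n$ and $\Delta n$. There
are two types of \textit{constraints}: each variable requires its bits
to be equal, and each clause requires its bits to satisfy it. Each bit
belongs to one constraint of each type. If the formula is
$\gamma$-far, every assignment to the bits violates at least $\gamma
n/\Delta$ constraints, as one sees by giving each variable the value
of its first bit.

Give each constraint a color in $\mathbb{Z}_B$. The \textit{position}
$p(e)$ of a bit $e$ is the color of its variable constraint, and its
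\textit{pool} $\alpha(e)$ is the sum of the colors of its two
constraints. Call a constraint \textit{proper} if its bits lie in
distinct pools. We choose the colors so that
\begin{enumerate}
\item at most $\gamma n/(2\Delta)$ constraints are not proper;
\item each pair of a pool and a position is shared by at most
  $2n'/B^2$ bits.
\end{enumerate}
For four-wise independent uniform colors, a constraint fails to be
proper with probability at most $\Delta^2/B$. The number of bits with
a given pool and position has mean $n'/B^2$ and variance at most
$2\Delta n'$. By the inequalities of Markov and Chebyshev, both
properties hold with positive probability when $B$ and then $n$ are
large. Searching a four-wise independent family of polynomial size
finds such a coloring.

\paragraph{The graph.}
Let $r$ be a constant, to be chosen large in terms of $B$ and $\xi$.
The \textit{gadget} is the inclusion graph between the $r$-dimensional
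subspaces of $\F^{2r+1}$, called \textit{cells}, and the
$(r+1)$-dimensional ones, called \textit{slots}. It is bipartite and
regular of degree $Q:=2^{r+1}-1$. For each pool, take the least number
of copies of the gadget that provides $2n'/B^2$ cells or more. Let
$\mathcal{A}$ be the disjoint union of all these copies, and let $b$
be its number of vertices. Then $b$ is even, and $n/B\le b\le5\Delta
n/B$ for large $n$. Assign each bit $e$ to a cell $i(e)$ of its pool,
so that bits with the same position get distinct cells.

Next we construct the random set required by
Lemma~\ref{lmm:matchings}. Give each copy of the gadget a word of
length $O(\log b)$ over an alphabet of size four, so that any two
words agree in at most a third of the places. Since $1/3>1/4$, the
greedy Gilbert--Varshamov construction does so in polynomial time. Let
$\omega$ consist of three independent uniform choices: a place in the
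words, a linear order on $\F^{2r+1}$, and a subset of
$[4]\times\F^{2r+1}$. The \textit{key} of a vertex is the letter of
its copy at the chosen place, together with the least element of its
subspace. Let $S_\omega$ be the set of vertices whose key lies in the
chosen subset. For fixed $B$, there are $O(\log b)$ values of $\omega$.

Two subspaces $P$ and $P'$ have the same least element with
probability $|P\cap P'|/|P\cup P'|$. This ratio is $1/2$ for the edges
of the gadget, at most $1/3$ for distinct subspaces of equal
dimension, and at most $1/5$ for a cell and a slot that are not
adjacent. So two distinct vertices have equal keys with probability
$1/2$ if they are adjacent in $\mathcal{A}$, and at most $1/3$
otherwise. Hence $\kappa_{ij}=3/4$ in the former case and
$\kappa_{ij}\le2/3$ in the latter, as required.

\paragraph{Reading an assignment from a matching.}
A \textit{marking} gives each vertex $j$ of the gadget a string
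$\chi(j)\in\F^B$, indexed by positions. The same marking is used in
all copies, so the number of markings is a constant for fixed $B$.
Given a marking, a matching $\mu$ in $\mathcal{A}$ defines the
assignment
\begin{align*}
x_e:=\chi\big(i(e)\big)_{p(e)}+\chi\big(\mu(i(e))\big)_{p(e)},
\end{align*}
where $\mu(i)$ is the partner of $i$. We set $x_e:=0$ if $i(e)$ is
unmatched.

A \textit{check} $\iota$ consists of a constraint type, a color $k$,
and a string $\beta\in\F^B$ indexed by pools. In pool $\alpha$, it
reads position $k$ for the variable type and position $\alpha-k$ for
the clause type. It \textit{examines} the proper constraints of its
type and color. Every bit of these constraints has the position that
is read in its pool, so all these bits lie in distinct cells.

Call a slot $j$ of pool $\alpha$ \textit{selected} if $\chi(j)$ equals
$\beta_\alpha$ at the position read. Call an examined constraint
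\textit{active} if it is satisfied by the values
$t_e:=\chi(i(e))_{p(e)}+\beta_{\alpha(e)}$. Let $U_\iota\subseteq\F^b$
be spanned by the vectors $\mathbf{e}_j$ for selected slots $j$, and by
the vectors $\sum_{e\in\Gamma}\mathbf{e}_{i(e)}$ for active constraints
$\Gamma$.

A word of $W_\mu$ is determined by its set of cells. It lies in
$U_\iota$ if and only if this set is a union of the cell sets of
active constraints and all the partners are selected. For a bit $e$ of
an examined constraint, the partner of $i(e)$ is selected if and only
if $x_e=t_e$. Hence $\dim(U_\iota\cap W_\mu)$ counts the examined
constraints that have all their cells matched, are satisfied by $x$,
and have $t_e=x_e$ on all their bits. On a proper constraint the
values $t_e$ are independent and uniform. For a uniformly random
check, therefore,
\begin{align}
\label{eq:value}
\E_\iota\dim(U_\iota\cap W_\mu)=\frac1{2B}\sum_\Gamma2^{-|\Gamma|},
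\end{align}
where the sum is over the proper constraints that have all their cells
matched and are satisfied by $x$. Let $A$ be the value of the
right-hand side when the sum is over all proper constraints.

\begin{lmm}[Matchings to assignments]
\label{lmm:assignments}
If the formula is $\gamma$-far, then
$\E_\iota\dim(U_\iota\cap W_\mu)\le A-\gamma'b$ for every marking and
every matching $\mu$ in $\mathcal{A}$. If the formula is satisfiable
and $r$ is large enough in terms of $B$ and $\xi$, then there are a
marking and a matching $\mu$ in $\mathcal{A}$ with
$|\mu|\ge(1-\xi)b/2$ and $\E_\iota\dim(U_\iota\cap W_\mu)\ge A-\xi b$.
\end{lmm}

\begin{proof}
In the $\gamma$-far case, $x$ violates at least $\gamma n/(2\Delta)$
proper constraints. By Eq.~\eqref{eq:value}, the loss with respect to
$A$ is at least $\gamma n2^{-\Delta}/(4\Delta B)\ge\gamma'b$.

In the satisfiable case, fix a satisfying assignment. For each cell
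$i$, let $v_i\in\F^B$ hold the values of its bits at their positions,
and zeros elsewhere. Call an edge between cell $i$ and slot $j$
\textit{good} if $\chi(i)+\chi(j)=v_i$. Under a uniformly random
marking, each edge is good with probability $2^{-B}$. Given that it is
good, the number of other good edges at either endpoint is binomial
with parameters $Q-1$ and $2^{-B}$.

Keep the good edges whose endpoints both meet at most
$(1+\xi/2)Q2^{-B}$ good edges. For large $Q$, by the law of large
numbers, the expected number of kept edges is at least
$(1-\xi/2)Q2^{-B}b/2$. Fix a marking that attains this number. By
K\H{o}nig's edge coloring theorem, the kept edges split into at most
$(1+\xi/2)Q2^{-B}$ matchings. The largest one, $\mu$, has at least
$(1-\xi)b/2$ edges. Its assignment agrees with the satisfying one on
all matched cells. At most $\xi b/2$ cells are unmatched, and each
meets at most one constraint of each type and color. The statement
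follows from Eq.~\eqref{eq:value}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:reduction}]
The list contains one test family for each marking and each choice of
integers $a_\omega,a_\iota\in\{0,\dots,b\}$ such that
\begin{align}
\label{eq:thresholds}
\E_\iota a_\iota+w\,\E_\omega a_\omega\ge A+18b-21\xi b .
\end{align}
The family draws one row of Table~\ref{tab:tests} with probability
proportional to its weight, and then makes the random choices of that
row. The total weight is $w':=(1+C_0)(1+w)$.

\begin{table}[h!]
\begin{center}
\caption{The three kinds of tests.}
\label{tab:tests}
\begin{tabular}{|l|c|c|c|}
\hline
Random choice & Subspace $L_\tau$ & Threshold $a_\tau$ & Weight\\
\hline
Lagrangian $\Lambda\subseteq\F^6$ & $\Lambda\otimes\F^b$ & $3b/2$ & $C_0(1+w)$\\
$\omega$ and $\eta$-random $T$ & $z\otimes\F^{S_\omega\cap T}$ & $a_\omega$ & $w$\\
Check $\iota$ & $z\otimes U_\iota$ & $a_\iota$ & $1$\\
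\hline
\end{tabular}
\end{center}
\end{table}

For fixed $B$, this distribution is uniform over a list of
$O(\eta^{-b}\log b)$ tests, and there are $2^{O(\log^2b)}$ families.
Hence, for large $n$, everything is computed in time $2^{C_1b}$ with
$C_1$ depending only on $\eta$.

Let us consider the $\gamma$-far case. Fix a family and a state
$\rho$, and take $W$ from Lemma~\ref{lmm:codes}. The first row
contributes $C_0(1+w)\delta(\rho)$ to
$w'\,\E_\tau[a_\tau-D(L_\tau)_\rho]$. This cancels the error terms of
Lemma~\ref{lmm:codes} in the other two rows, so that
\begin{align*}
w'\,\E_\tau[a_\tau-D(L_\tau)_\rho]
&\ge\E_\iota a_\iota+w\,\E_\omega a_\omega\\
&\quad-\E_W\big[\E_\iota\dim(U_\iota\cap W)
+w\,\E_{\omega,T}\dim(\F^{S_\omega\cap T}\cap W)\big].
\end{align*}
By Lemmas~\ref{lmm:matchings} and~\ref{lmm:assignments}, the last
bracket is at most $A-\gamma'b+18b+28\xi b$ for every $W$. By
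Eq.~\eqref{eq:thresholds}, the right-hand side is then at least
$(\gamma'-49\xi)b\ge\gamma'b/2$.

Let us consider the satisfiable case. Take the marking and the
matching $\mu$ from Lemma~\ref{lmm:assignments}. Pair the unmatched
vertices arbitrarily to get a perfect matching $\bar\mu$ of $[b]$.
Then $W_{\bar\mu}$ is self-orthogonal of dimension $b/2$, so
$M:=\F^6\otimes W_{\bar\mu}$ is Lagrangian. It meets
$\Lambda\otimes\F^b$ in dimension $3b/2$, and it meets $z\otimes U$ in
dimension at least $\dim(U\cap W_\mu)$. Let $n_\omega$ be the number
of edges of $\mu$ contained in $S_\omega$, and set
\begin{align*}
a_\iota:=\dim(U_\iota\cap W_\mu),\qquad
a_\omega:=\max\big\{0,\lfloor\eta^2n_\omega-\xi b/w\rfloor\big\}.
\end{align*}
Since $\E_\omega n_\omega=3|\mu|/8$, for large $b$ we have
\begin{align*}
w\,\E_\omega a_\omega\ge36|\mu|-\xi b-w\ge18b-20\xi b .
\end{align*}
Hence Eq.~\eqref{eq:thresholds} holds and this family is in the list.
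The thresholds of the first and third rows are always met. In the
second row, the number of edges of $\mu$ contained in $S_\omega\cap T$
is binomial with parameters $n_\omega\le b/2$ and $\eta^2$. By
Hoeffding's inequality, it falls below $a_\omega$ with probability at
most $\exp(-4\xi^2b/w^2)$.

Both statements follow with $c_0:=\min\{\gamma'/(2w'),\,4\xi^2/w^2\}$,
which does not depend on $B$.
\end{proof}

\section{Conclusion}
\label{sect:conclusion}

Assuming Gap-ETH, we showed that in unbounded dimension the quantum
guesswork admits no efficient approximation within a fixed power of
the number of states, even for lists of stabilizer bases. Under the
same hypothesis, the accessible information and the classical capacity
of a measurement admit no efficient constant-factor approximation. For
balanced ensembles of $N=d^{O(1)}$ pure states, the best ratio
achievable in polynomial time for the guesswork thus lies between
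$d^{c'}$ and $O(\sqrt d\log d)$. We have not determined the exponent,
nor whether Gap-ETH can be replaced by $\mathrm{P}\ne\mathrm{NP}$.

\end{document}
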